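\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{An exponential lower bound for tangent-process stochastic gradient descent on the Kuramoto McKean-Vlasov SDE}
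\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Agarwal, Amato, Pagliarani and dos Reis approximate McKean-Vlasov SDEs by a stochastic gradient descent whose gradients are computed from tangent processes. We bound the cost of this method from below on their first test case, the synchronized Kuramoto model, as the time horizon $T$ grows. Let $r$ be the order parameter of the model and let $\theta<r^2$. If at most $e^{\theta T}$ gradient samples are used, then with any prescribed probability less than one, the relative error of the last iterate exceeds a positive constant independent of $T$. The result holds for their polynomial basis in every degree, for all deterministic batch sizes, and for all deterministic learning rates below a fixed fraction of the stability scale. It concerns the algorithm with bounded truncation and a zero or mild penalty, started away from the solution. The exponent $r^2$ in this statement cannot be increased. By contrast, the error of the particle method is known to vanish as soon as the number of particles is large compared with $T$. The cause of the gap is a Cauchy-type tail of the stochastic gradient, which extends to an exponentially large cut-off.
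\end{abstract}

\section{Introduction}

This paper establishes a limit on the efficiency of the stochastic gradient descent (SGD) method proposed in \cite{AAPR} for McKean-Vlasov stochastic differential equations (MV-SDEs). The method expands the unknown curve $\bar\gamma(t)=\E[\varphi(X_t)]$, $t\in[0,T]$, in a finite basis and minimizes the residual of its fixed-point equation. A stochastic gradient is obtained from two independent paths of a Markovian SDE and the tangent process of one of them. For fixed $T$, \cite[Theorem 3.1]{AAPR} gives almost sure convergence to a stationary point, without a rate. In experiments on the Kuramoto model with $T\le2$, the method is faster than the interacting particle system (IPS) benchmark, and the quality of its output is reported not to deteriorate with $T$. One may therefore hope for a complexity bound that is polynomial in $T$. We show that, under a natural restriction on the learning rates, there is no such bound, even for this model.

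The model itself is easy over long horizons. In the synchronized regime its law converges to a stationary state \cite{GPP}, so $\bar\gamma$ is well approximated by a constant. By \cite{BGP}, a system of $N_0$ particles remains accurate for all times $o(N_0)$. Moreover, the stochastic flow in the stationary state has the negative Lyapunov exponent $-r^2$, where $r$ is the order parameter, so a typical tangent process is of order one.

Tangent processes are known to cause difficulties over long horizons, especially in chaotic systems. Power-law tails of adjoint gradients for the Lorenz system, and the resulting slow convergence of ensemble averages, were found in \cite{EHL}; see also \cite{CFTW}. In \cite{FG}, exponential growth of the moments of a tangent process is related to exponential growth of the variance of the pathwise estimator. Remedies are proposed there and in \cite{Ni}, while \cite{AJLR} gives conditions under which the variance stays bounded. Our mechanism is the classical one behind the power-law tails of random linear recursions \cite{Kesten,Goldie}. Our threshold is analogous to those for sums of random exponentials \cite{BBM} and for importance sampling \cite{CD}. In optimization, lower bounds under heavy-tailed noise are known for gradient oracles designed for the purpose, see for example \cite{Zhang}.

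These results do not bound the failure probability of the algorithm of \cite{AAPR}. A large variance may be due to events that are never observed, and a large step may be undone by later steps. We prove a lower bound in probability for the full nonlinear recursion, with the exact exponential rate (Theorems \ref{th:main} and \ref{th:sharp}). We are not aware of an earlier lower bound for this method. The main estimate says that a normalized stochastic gradient $V$ near the solution satisfies
\begin{equation}\label{eq:cauchy}
c/y\le\Pb(|V|>y)\le C/y,\qquad 1\le y\le e^{\theta T},
\end{equation}
for each $\theta<r^2$ and large $T$. With such a tail, the average of a batch fluctuates as much as one sample, and many small steps fluctuate as much as one large step. The upper bound in \eqref{eq:cauchy} is as important as the lower one. We prove it for every bounded input curve, and use it to show that an iterate which has been thrown away from the solution is unlikely to return in time.

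The result is asymptotic in $T$ and the error floor is not explicit, so there is no conflict with the experiments of \cite{AAPR}. As in the convergence analysis of that paper, the SDEs are simulated exactly and the input curve is truncated. We treat the last iterate of a deterministic schedule. Adaptive or clipped steps are not covered, nor is a stopping rule that consults the true solution.

Section \ref{sec:model} introduces the model and the finite-dimensional problem. In Section \ref{sec:sgd} we state the lower bound and derive it from two propositions on the gradient noise. Section \ref{sec:sharp} shows that the exponent is optimal, and that likelihood-ratio gradients avoid the exponential cost. The two propositions are proved in the Appendix. Table \ref{tab} lists the notation.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Description}\\\hline
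$\langle f,g\rangle$, $\|f\|$&$\frac1T\int_0^Tf\cdot g\dd t$ and its norm, for $\Rb^2$-valued curves; always $T\ge1$\\
$\Tb$, $\int_\Tb$&The circle $\Rb/2\pi\mathbb Z$, and the mean value over it\\
$\varphi$, $\e$&$\varphi(x)=(\sin x,\cos x)$ and $\e=\varphi(0)=(0,1)$\\
$c$, $C$&Positive constants depending only on $\sigma$ and $R$, unless stated otherwise\\
$x\asymp y$&$cy\le x\le Cy$\\\hline
\end{tabular}
\caption{Main notation.}\label{tab}
\end{table}

\section{The Kuramoto McKean-Vlasov SDE}\label{sec:model}

Fix $\sigma\in(0,1)$. The model of \cite[Section 4.1]{AAPR}, where $\sigma=1/2$, is
\begin{equation}\label{eq:mv}
\mathrm dX_t=\bar\gamma(t)\cdot\varphi'(X_t)\dd t+\sigma\dd W_t,\qquad\bar\gamma(t)=\E[\varphi(X_t)],\qquad X_0=0.
\end{equation}
Any other deterministic starting point is reduced to $0$ by a rotation of $\Rb^2$. If $\bar\gamma$ is replaced by the constant $\rho\e$, the drift becomes $-\rho\sin x$ and the invariant density on $\Tb$ is proportional to $e^{2\rho\cos x/\sigma^2}$. Let $\mu(\rho)$ be the mean of $\cos x$ under this density. The function $\mu$ is increasing and concave on $[0,\infty)$, with $\mu(0)=0$ and $\mu'(0)=\sigma^{-2}>1$ \cite[Section 1.3]{BGP}. It therefore has a unique positive fixed point $r\in(0,1)$, and $\mu'(r)<1$. We put $\gamma_*:=r\e$.

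The following facts are known.

\begin{proposition}\label{prop:known}
We have $\bar\gamma(t)\to\gamma_*$ as $t\to\infty$. If $\bar\gamma^{\rm MC}$ is the empirical mean of $\varphi$ in the IPS with $N_0$ particles, then $\|\bar\gamma^{\rm MC}-\bar\gamma\|/\|\bar\gamma\|\to0$ in probability as $T\to\infty$ and $N_0/T\to\infty$.
\end{proposition}

\begin{proof}
A linear time change gives the model of \cite{GPP,BGP} with coupling $\sigma^{-2}>1$. By \cite{GPP} (see also \cite[Section 1.3]{BGP}), a law whose first Fourier coefficient is nonzero converges to a rotation of the density above with $\rho=r$. If this coefficient vanishes, the law converges to the uniform one. Thus $\bar\gamma$ never vanishes. By symmetry it is a multiple of $\e$, which gives the first claim. By \cite[Theorem 1.1]{BGP}, for each tolerance and from a fixed time on, up to times of order $N_0$, the empirical measure is within that tolerance of a rotated stationary density in $H^{-1}$, with probability tending to one. On the time scale $N_0$ the angle converges to a Brownian motion, started here at $0$. This gives the second claim.
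\end{proof}

\subsection{The finite-dimensional problem}

For a continuous curve $\gamma:[0,T]\to\Rb^2$, set $b(t,x):=\gamma(t)\cdot\varphi'(x)$ and
\begin{equation}\label{eq:Z}
\mathrm dZ_t=b(t,Z_t)\dd t+\sigma\dd W_t,\qquad Z_0=0,\qquad\Psi(\gamma)(t):=\E[\varphi(Z_t)].
\end{equation}
Given continuous real functions $g_0,\dots,g_n$, let $\Lc a:=\sum_ia_ig_i$ for $a\in(\Rb^2)^{n+1}$. We write $\|\Lc\|$ for its operator norm from the Euclidean norm to $\|\cdot\|$. With a truncation $\h$ and a penalty $H$, the objective of \cite{AAPR} is
\[
G(a)=T\,\|\Psi(\h\circ\Lc a)-\h\circ\Lc a\|^2+H(a).
\]
The next assumption involves a constant $R\ge2$. Everything else in it, including $n$, may depend on $T$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $\sum_i\mathbf c_ig_i\equiv1$ for some $\mathbf c\in\Rb^{n+1}$ with $\|\Lc\|\,|\mathbf c|\le R$.
\item[(ii)] $\h\in C^1(\Rb^2,\Rb^2)$, $|\h|\le R$, $|\nabla\h|\le R$ in operator norm, and $\h(x)=x$ for $|x|\le1$.
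\item[(iii)] $H\in C^1$ and $|\nabla H(a)|\le RT\|\Lc\|\,\|\Lc a-\gamma_*\|$ for all $a$.
\item[(iv)] The initial iterate $\ba_0$ is deterministic and $\|\Lc\ba_0-\gamma_*\|\ge1/R$.
\end{itemize}
\end{assumption}

\begin{example}
The Lagrange polynomials at the Chebyshev nodes, used in \cite{AAPR}, satisfy (i) in every degree. They sum to $1$, and Gauss-Chebyshev quadrature gives $\|\Lc\|^2\le\pi/(2n+2)$. Every orthonormal family whose span contains the constants also satisfies (i). Condition (iii) holds for $H=0$ and for $H(a)=T((\|\Lc a\|-2)^+)^2$. For a fixed degree and large $T$ it holds for the quadratic penalty of \cite[Section 2.2]{AAPR}, whose gradient is $2$-Lipschitz and vanishes at $\Lc^{-1}\gamma_*$. The initialization $\Lc\ba_0\equiv\varphi(X_0)$ of \cite{AAPR} satisfies (iv) when $R\ge1/(1-r)$.
\end{example}

\section{Stochastic gradient descent over long horizons}\label{sec:sgd}

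\subsection{Some preliminaries}

The derivative of the flow of \eqref{eq:Z}, and the tangent process in the direction of a curve $u$, are
\[
J_{s,t}:=\exp\int_s^t\partial_xb(v,Z_v)\dd v,\qquad Y_t:=\int_0^tJ_{s,t}\,u(s)\cdot\varphi'(Z_s)\dd s.
\]
With $\tilde Z$ an independent copy of $Z$, define
\begin{equation}\label{eq:V}
V=V(\gamma,u):=\frac1T\int_0^T\big(\varphi(\tilde Z_t)-\gamma(t)\big)\cdot\big(\varphi'(Z_t)Y_t-u(t)\big)\dd t.
\end{equation}
The stochastic gradient $\mathbf v(a)$ of \cite{AAPR} is given by $\mathbf v(a)\cdot a'=2T\,V\big(\h(\Lc a),\nabla\h(\Lc a)\Lc a'\big)$ for all $a'$.

Here is the heuristic behind \eqref{eq:cauchy}. The flow consists of diffeomorphisms of the circle, so its derivative has spatial mean one. Hence $\E J_{s,t}\asymp1$, although $J_{s,t}$ is typically exponentially small. Like a positive martingale that tends to zero, $J_{s,\cdot}$ reaches a level $y$ with probability of order $1/y$. On that event it grows at rate $r^2$, so the horizon allows levels up to about $e^{r^2T}$.

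\subsection{Algorithm}

Choose a deterministic number of steps $m$, learning rates $\eta_k>0$ and batch sizes $M_k\ge1$. The recursion of \cite[Algorithm 2]{AAPR}, with variable batch sizes allowed, is
\begin{equation}\label{eq:sgd}
\ba_{k+1}=\ba_k-\eta_k\Big(\frac1{M_k}\sum_{i=1}^{M_k}\mathbf v^{k,i}(\ba_k)+\nabla H(\ba_k)\Big),\qquad0\le k<m,
\end{equation}
where the $\mathbf v^{k,i}$ are driven by independent Brownian motions. The normalized learning rates, the cost and the relative error are
\[
\tau_k:=2T\|\Lc\|^2\eta_k,\qquad\mathcal N:=\sum_{k<m}M_k,\qquad\eps_m:=\frac{\|\Lc\ba_m-\bar\gamma\|}{\|\bar\gamma\|}.
\]

\subsection{The lower bound}

\begin{theorem}\label{th:main}
Let $\sigma\in(0,1)$ and $R\ge2$. There is $\tau_*=\tau_*(\sigma,R)\in(0,1]$ with the following property. For all $\theta\in(0,r^2)$ and $\beta\in(0,1)$ there are $\eps,T_0>0$, depending only on $\sigma,R,\theta,\beta$, such that if $T\ge T_0$, Assumption \ref{ass} holds and $\max_k\tau_k\le\tau_*$, then
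\[
\mathcal N\le e^{\theta T}\quad\Longrightarrow\quad\Pb(\eps_m\le\eps)\le\beta.
\]
\end{theorem}

The restriction on $\tau_k$ is of the order needed for stability: the noiseless recursion \eqref{eq:rho} below is unstable at $r$ once $\tau>2(1-\mu'(r))^{-2}$.

The proof rests on two propositions. In both, $\gamma$ and $u$ are continuous, $\|\gamma\|_\infty\le R$ and $\|u\|\le R$. The first bounds the noise from above.

\begin{proposition}\label{prop:upper}
We have $V=D+\frac1T\int_0^T\chi_tY_t\dd W_t$, where $\chi$ is adapted to the filtration of $W$ enlarged by the whole path $\tilde Z$. For a constant $C_1=C_1(\sigma,R)$,
\begin{equation}\label{eq:D}
|\chi_t|+|D|\le C_1,\qquad\E\big(|D|-C_1\|\gamma-\gamma_*\|\big)^+\le C_1T^{-1/2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:weak}
\E\Big[1\wedge\frac1{y^2}\int_0^TY_t^2\dd t\Big]\le\frac{CT}y,\qquad y>0.
\end{equation}
\end{proposition}

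The second says that a batch average does not concentrate.

\begin{proposition}\label{prop:anti}
For $\theta\in(0,r^2)$ there are $\delta,c_0>0$, depending only on $\sigma,R,\theta$, with the following property. For all $\alpha,\beta>0$ there are $\iota,T_0>0$, depending also on $\alpha,\beta$, such that if $T\ge T_0$, $\bar V$ is the mean of $M$ independent copies of $V(\gamma,u)$, and $I$ is an interval, then:
\begin{itemize}
\item[(a)] if $\|\gamma-\gamma_*\|+\|u-\e\|\le\delta$ and $1\le|I|\le e^{\theta T}/M$, then $\Pb(\bar V\in I)\le1-c_0/|I|$;
\item[(b)] if $\|\gamma-\gamma_*\|+\|u-\e\|\le\delta$, $M\le e^{\theta T}$ and $|I|\le\iota$, then $\Pb(\bar V\in I)\le\beta$;
\item[(c)] if $\operatorname{dist}(0,I)\ge C_1\|\gamma-\gamma_*\|+\alpha$ and $|I|\le\iota$, then $\Pb(\bar V\in I)\le\beta$.
\end{itemize}
\end{proposition}

Stopping a continuous local martingale $\cM$, with $\cM_0=0$, when its bracket reaches $x^2$ gives
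\begin{equation}\label{eq:mart}
\Pb(\sup|\cM|\ge x)\le2\,\E\big[1\wedge x^{-2}\langle\cM\rangle_\infty\big].
\end{equation}
Together with Proposition \ref{prop:upper}, this gives the upper bound in \eqref{eq:cauchy}. The lower bound, for $(\gamma,u)$ near $(\gamma_*,\e)$, is part (a) with $M=1$ and a slightly larger $\theta$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Set $\tau_*:=(C_1R+R+2)^{-1}$ and
\[
p_k:=\Lc\ba_k,\qquad d_k:=\|p_k-\gamma_*\|,\qquad\Sigma_k:=\sum_{k\le j<m}\tau_j,\qquad P:=\Lc\Lc^*/\|\Lc\|^2.
\]
Let $\Pb_k$ be the conditional probability given the first $k$ steps. For a curve $\psi$ known after these steps, \eqref{eq:sgd} gives
\begin{equation}\label{eq:step}
\langle p_{k+1}-p_k,\psi\rangle=-\tau_k(\bar V_k+\pi_k),\qquad|\pi_k|\le Rd_k\|\psi\|.
\end{equation}
Under $\Pb_k$, the penalty term $\pi_k$ is constant and $\bar V_k$ is the mean of $M_k$ copies of $V(\h(p_k),\nabla\h(p_k)P\psi)$. The propositions apply whenever $\|P\psi\|\le1$.

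\emph{Step 1: a late return is unlikely.} We claim that
\begin{equation}\label{eq:return}
\Pb_k(d_m\le d_k/2)\le C_2\Sigma_k/d_k\qquad\text{if }\Sigma_k\le\tfrac1{16R}\text{ and }d_k>0,
\end{equation}
with $C_2=C_2(\sigma,R)$. Put $d=d_k$ and $\psi=(p_k-\gamma_*)/d$. Let $\nu$ be the first $j\ge k$ with $d_j\notin(d/2,2d)$, or $m$ if there is none. We first show that $\Pb_k(d_\nu\le d/2)\le C\Sigma_k/d$, and may assume $C_1\Sigma_k\le d/8$.

Sum \eqref{eq:step} over $k\le j<\nu$, with this fixed $\psi$, and apply Proposition \ref{prop:upper}. The terms $D$ and $\pi_j$ contribute at most $d/4$ in total. Thus $d_\nu\le d/2$ forces the sum of the stochastic integrals to have modulus at least $d/4$. Run one after another, these integrals form a continuous martingale, with bracket at most
\[
C\sum_{k\le j<\nu}\sum_{i\le M_j}\Big(\frac{\tau_j}{M_jT}\Big)^2\int_0^T(Y_t^{j,i})^2\dd t.
\]
By \eqref{eq:mart}, the subadditivity of $1\wedge x$, and \eqref{eq:weak}, the probability is at most $C\sum_{j,i}\tau_j/(M_jd)\le C\Sigma_k/d$. If $d_\nu\ge2d$, restart the argument at $\nu$. The event $\{d_m\le d/2\}$ requires a downward exit at some stage, and after $l$ restarts the distance is at least $2^ld$. Summing over $l$ proves \eqref{eq:return}.

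\emph{Step 2: one step of the algorithm.} Fix $\theta<\theta_1<\theta_2<r^2$ and take $\delta,c_0$ from Proposition \ref{prop:anti} with exponent $\theta_2$. For $\lambda\in(0,1)$ let $\psi_0:=(P+\lambda)^{-1}\e$. Then $\|\psi_0\|\le1/\lambda$ and $\|P\psi_0\|\le1$. By Assumption \ref{ass}(i) and the singular value decomposition of $\Lc$,
\[
\|P\psi_0-\e\|=\|\lambda(P+\lambda)^{-1}\e\|\le R\sup_{x\ge0}\frac{\lambda x}{x^2+\lambda}\le R\sqrt\lambda.
\]
Also $|\h(x)-\gamma_*|\le R|x-\gamma_*|$ and $|\nabla\h(x)-\mathrm{Id}|\le\frac{R+1}{1-r}|x-\gamma_*|$. We can therefore fix $\lambda$ and $\delta_0\in(0,1)$ so that $d_k\le\delta_0$ implies
\[
\|\h(p_k)-\gamma_*\|+\|\nabla\h(p_k)P\psi_0-\e\|\le\delta.
\]
By \eqref{eq:step} with $\psi=\psi_0$, the event $\{d_{k+1}\le s\}$ confines $\bar V_k$ to a known interval of length $2s/(\lambda\tau_k)$. For large $T$, Proposition \ref{prop:anti}(a) yields, with $c_1=c_0\lambda/2$,
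\begin{equation}\label{eq:small}
\Pb_k(d_{k+1}\le s)\le1-c_1\tau_k/s\qquad\text{if }d_k\le\delta_0\text{ and }M_ke^{-\theta_1T}\le\tau_k\le s\le1.
\end{equation}
Moreover, there is $\iota_0\in(0,\delta_0]$ such that, for large $T$ and whatever the value of $\ba_k$,
\begin{equation}\label{eq:large}
\Pb_k(d_{k+1}\le\iota_0\tau_k)\le\beta/2.
\end{equation}
For $d_k\le\delta_0$ this follows from part (b). For $d_k>\delta_0$, take $\psi=(p_k-\gamma_*)/d_k$. The event then confines $\bar V_k$ to an interval of length $2\iota_0$ with left endpoint
\[
d_k/\tau_k-\pi_k-\iota_0\ge(C_1R+2)d_k-\iota_0\ge C_1\|\h(p_k)-\gamma_*\|+\delta_0.
\]
Part (c) applies with $\alpha=\delta_0$.

\emph{Step 3: conclusion.} Put $A:=2\vee(2C_2/\beta)$ and $\Sigma_*:=\min\{\frac1{16R},\frac{\delta_0}{2A},\frac1{3AR}\}$. Let $2\eps\le\Sigma_*$, let $k_0$ be the first index with $\Sigma_{k_0}\le\Sigma_*$, and define
\[
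s_k:=\Sigma_k+2\eps,\qquad\mathcal C:=\{d_k\le As_k\text{ for all }k_0\le k\le m\}.
\]
For large $T$, Proposition \ref{prop:known} shows that $\eps_m\le\eps$ implies $d_m\le2\eps$. Applying \eqref{eq:return} at the first index where $\mathcal C$ fails gives $\Pb(\{d_m\le2\eps\}\setminus\mathcal C)\le C_2/A\le\beta/2$. It remains to show that $\Pb(\mathcal C)\le\beta/2$.

If $k_0=0$, then $As_0<1/R\le d_0$ and $\mathcal C$ is empty. Suppose $k_0\ge1$. If $As_{k+1}\le\iota_0\tau_k$ for some $k_0-1\le k<m$, we conclude by \eqref{eq:large}. Otherwise $s_k\le\Gamma s_{k+1}$ for all these $k$, where $\Gamma:=1+A/\iota_0$. Then $s_{k_0}\ge\Sigma_*/\Gamma$ and
\[
\sum_{k_0\le k<m}\frac{\tau_k}{s_k}\ge\frac1\Gamma\sum_{k_0\le k<m}\log\frac{s_k}{s_{k+1}}\ge\frac1\Gamma\log\frac{\Sigma_*}{2\Gamma\eps}.
\]
The indices with $\tau_k<M_ke^{-\theta_1T}$ contribute at most $\mathcal Ne^{-\theta_1T}/(2\eps)$ to the first sum, which is at most $1$ for large $T$. At all other indices we apply \eqref{eq:small} with $s=As_k\le\delta_0$, and obtain
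\[
\Pb(\mathcal C)\le\exp\Big(-\frac{c_1}A\Big(\frac1\Gamma\log\frac{\Sigma_*}{2\Gamma\eps}-1\Big)\Big).
\]
None of $c_1,A,\Gamma,\Sigma_*$ depends on $\eps$. We choose $\eps$ so that the right-hand side is at most $\beta/2$, and then choose $T_0$.
\end{proof}

\begin{remark}
The proof uses $\tau_k\le\tau_*$ only when $\Sigma_{k+1}\le1$, so earlier learning rates may be arbitrary. The experiments of \cite{AAPR} take $\h$ to be the identity. That recursion agrees with a truncated one as long as $\|\Lc\ba_k\|_\infty\le R-1$. For it, the theorem bounds the probability that $\eps_m\le\eps$ and all iterates obey this bound.
\end{remark}

\section{Optimality of the exponent}\label{sec:sharp}

Let $\hat V$ be defined by \eqref{eq:V} with $\varphi'(Z_t)Y_t$ replaced by $\sigma^{-1}\varphi(Z_t)\int_0^tu(s)\cdot\varphi'(Z_s)\dd W_s$. This is the usual likelihood-ratio estimator \cite{FLLLT}. Girsanov's theorem gives $\E\hat V=\E V$, and It\^o's isometry gives $\E\hat V^2\le CT$.

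\begin{theorem}\label{th:sharp}
Let $n=0$, $g_0\equiv1$, $H=0$, and fix $\h$ as in Assumption \ref{ass}(ii). Let $\ba_0=\rho_0\e$ with $r<\rho_0\le1$, and let $\tau_k\equiv\tau\in(0,1]$. For every $\eps>0$ there is $m$, independent of $T$, such that $\Pb(\eps_m\le\eps)\to1$ as $T\to\infty$ in each of the following cases:
\begin{itemize}
\item[(a)] $M_k=\lfloor e^{\theta T}/m\rfloor$ for some $\theta>\rho_0\mu(\rho_0)$;
\item[(b)] $V$ is replaced by $\hat V$, and $M_k=M$ with $M/T\to\infty$.
\end{itemize}
\end{theorem}

Assumption \ref{ass} holds here for large $R$, and $\rho_0\mu(\rho_0)\downarrow r^2$ as $\rho_0\downarrow r$. Hence Theorem \ref{th:main} becomes false if $r^2$ is replaced by any larger number. For the particular initialization $\rho_0=1$ of \cite{AAPR} a gap remains: the lower and upper exponents are $r^2$ and $\mu(1)$, about $0.865$ and $0.935$ when $\sigma=1/2$.

\begin{proof}
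Let $\gamma,u$ be constant. In the notation of Appendix \ref{app:A},
\[
\partial_u\Psi(\gamma)(t)=\int_0^t\E\big[\big((u\cdot\varphi')\,Q_{0,s}\varphi'\big)(Z_{t-s})\big]\dd s.
\]
By Lemma \ref{lem:Q} and exponential mixing, $\Psi(\gamma)(t)$ and this derivative converge as $t\to\infty$, uniformly for $|\gamma|\le R$. The limits are therefore $\Psi_\infty(\gamma)=\mu(|\gamma|)\gamma/|\gamma|$ and its derivative. Thus, uniformly in $\gamma$,
\[
\E V(\gamma,u)\longrightarrow(\Psi_\infty(\gamma)-\gamma)\cdot(\partial_u\Psi_\infty(\gamma)-u).
\]
The limit is continuous in $\gamma$ and equals $(\rho-\mu(\rho))(1-\mu'(\rho))\,\e\cdot u$ at $\gamma=\rho\e$. Define
\begin{equation}\label{eq:rho}
\rho_{k+1}=\rho_k-\tau\,(\rho_k-\mu(\rho_k))(1-\mu'(\rho_k)).
\end{equation}
Since $0\le\mu'\le\mu'(r)<1$ on $[r,1]$, we have $0\le\rho_{k+1}-r\le(1-\tau(1-\mu'(r))^2)(\rho_k-r)$. Choose $m$ with $\rho_m-r<r\eps$. It suffices to show by induction that $\ba_k\to\rho_k\e$ in probability. For this we only need $\bar V-\E V\to0$ in probability, uniformly for $\gamma$ in a fixed neighbourhood of $\rho_k\e$.

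In case (b) this is Chebyshev's inequality. In case (a), fix $\rho_0\mu(\rho_0)<\theta'<\theta$. By Lemma \ref{lem:lyap} there is $q\in(0,1)$ with $\Lambda_{\rho_k}(1+q)<q\theta'$. The same lemma then gives $\E|V|^{1+q}=O(T^2e^{q\theta'T})$ for $\gamma$ near $\rho_k\e$. The von Bahr-Esseen inequality \cite{vBE} gives
\[
\E|\bar V-\E V|^{1+q}\le2M_k^{-q}\,\E|V-\E V|^{1+q}\longrightarrow0.\qedhere
\]
\end{proof}

\appendix

\section{Estimates for the stochastic flow}\label{app:A}

Throughout the Appendix, $\gamma$ is continuous with $\|\gamma\|_\infty\le R$, so that $e^{-R(t-s)}\le J_{s,t}\le e^{R(t-s)}$. We regard $Z$ as $\Tb$-valued unless stated otherwise, and put $\cF_t=\sigma(Z_v:v\le t)$ and $\cF^t=\sigma(Z_v:v\ge t)$.

We use some standard consequences of the boundedness of the drift. By Gaussian bounds \cite{Aronson} and the Chapman-Kolmogorov equation, the transition density over any time of at least $\kappa>0$ lies between two constants $c_\kappa,C_\kappa>0$. In particular $Z$ mixes exponentially fast, and Bayes' formula gives
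\begin{equation}\label{eq:bayes}
\E[\Xi\mid\cF^t]\asymp\E\,\Xi\qquad\text{for $t\ge1$ and $\cF_{t-1}$-measurable }\Xi\ge0.
\end{equation}
By Girsanov's theorem, $Z$ stays within $\kappa$ of its current position for a time $L$ with probability at least $c_{\kappa,L}$. Combined with the density bounds, this gives, for any $x\in\Tb$ and $L>2\kappa$,
\begin{equation}\label{eq:tube}
\Pb\big(\operatorname{dist}(Z_t,x)\le\kappa\text{ for }s+\kappa\le t\le s+L-\kappa\ \big|\ Z_s,Z_{s+L}\big)\ge c_{\kappa,L}.
\end{equation}
Define $Q_{s,t}f(x):=\E_{s,x}[J_{s,t}f(Z_t)]$ and $w(s,\cdot):=Q_{s,T}1$.

\begin{lemma}\label{lem:Q}
We have $Q_{s,t}1\asymp1$, $\int_\Tb w(s,\cdot)=1$, $|\partial_xw|\le C$, and
\[
\Big\|Q_{s,t}f-w(s,\cdot)\int_\Tb f\Big\|_\infty\le Ce^{-c(t-s)}\|f\|_\infty,\qquad\|Q_{s,t}\varphi'\|_{C^1}\le Ce^{-c(t-s)}.
\]
\end{lemma}

\begin{proof}
The flow from $s$ to $t$ is a diffeomorphism of $\Tb$ with derivative $J_{s,t}$, so $\int_\Tb Q_{s,t}f=\int_\Tb f$. The kernel of $Q_{s,s+1}$ lies in $[c,C]$. For $t\ge s+1$ this gives $Q_{s,t}1=Q_{s,s+1}Q_{s+1,t}1\asymp1$, and the case $t<s+1$ is immediate. Subtracting $c$ from the kernel shows that $Q_{s,s+1}$ contracts the $L^1$ norm of mean-zero functions by a factor $1-c$. By the usual parabolic estimates, $Q_{s,s+1}$ is bounded from $L^1$ to $L^\infty$ and from $L^\infty$ to $C^1$, and $Q_{s,t}$ is bounded on $C^1$ for $t-s\le1$. This bounds $\partial_xw$. Applied to the mean-zero functions $f-w(t,\cdot)\int_\Tb f$ and $\varphi'$, it gives the other two estimates.
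\end{proof}

Note that $J_{s,t}w(t,Z_t)=\E[J_{s,T}\mid\cF_t]$ is a positive martingale comparable to $J_{s,t}$. The next lemma uses the classical description of moment Lyapunov exponents as principal eigenvalues \cite{Arnold}.

\begin{lemma}\label{lem:lyap}
For $\rho\in(0,1]$, let $\Lambda_\rho(q)$ be the principal eigenvalue of $\frac{\sigma^2}2\partial_x^2-\rho\sin x\,\partial_x-q\rho\cos x$ on $\Tb$. Then $\Lambda_\rho(0)=\Lambda_\rho(1)=0$ and $\Lambda_\rho'(1)=-\Lambda_\rho'(0)=\rho\mu(\rho)$. With $C$ depending also on $q$ and $\rho$,
\[
\E_{s,x}J_{s,t}^q\le C\exp\Big(\Lambda_\rho(q)(t-s)+C\int_s^t|\gamma(v)-\rho\e|\dd v\Big).
\]
\end{lemma}

\begin{proof}
For $q=0$ the right and left eigenfunctions are $1$ and $e^{2\rho\cos x/\sigma^2}$. For $q=1$ they are $e^{-2\rho\cos x/\sigma^2}$ and $1$. In both cases the eigenvalue is $0$. It is simple, so its derivative in $q$ is the mean of $-\rho\cos x$ under the normalized product of the two eigenfunctions. Finally, let $f_q$ be the smooth positive right eigenfunction. By It\^o's formula, the drift of $J_{s,t}^qf_q(Z_t)$ is at most $\Lambda_\rho(q)+C|\gamma(t)-\rho\e|$ times this process. Gronwall's lemma concludes.
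\end{proof}

For a general $\gamma$, the flow need not contract at a uniform rate. We measure its contraction by
\[
\omega(t)^2:=\int_\Tb|\partial_xw(t,\cdot)|^2,\qquad\Omega(s,t):=\int_s^t\omega(v)^2\dd v,
\]
and we write $\xi_{s,t}:=\int_s^tJ_{v,t}\,u(v)\cdot\varphi'(Z_v)\dd v$.

\begin{lemma}\label{lem:clock}
\begin{itemize}
\item[(a)] $\E_{s,x}J_{s,t}^{1/2}\le Ce^{-c\Omega(s,t)}$ and $\E_{s,x}J_{s,t}^4\le Ce^{C\Omega(s,t)}$.
\item[(b)] If $\Omega(s,t)\le B$, then $\E\,\xi_{s,t}^2\le C_B\int_s^t|u|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $J_{s,t}\asymp\mathcal E(N)_t$, the stochastic exponential of $N_t=\sigma\int_s^t(\partial_xw/w)(v,Z_v)\dd W_v$. Cut $[s,t]$ into unit intervals, the last possibly shorter. On each of them the increment of $\langle N\rangle$ is bounded by $C$. Except on the first, its conditional mean given the past one time unit before the interval is comparable to the integral of $\omega^2$ over the interval. Separate even and odd intervals by the Cauchy-Schwarz inequality and condition successively. For each fixed $\lambda>0$ this gives
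\[
\E_{s,x}e^{-\lambda\langle N\rangle_t}\le Ce^{-c\Omega(s,t)},\qquad\E_{s,x}e^{\lambda\langle N\rangle_t}\le Ce^{C\Omega(s,t)},
\]
with constants depending on $\lambda$. Now apply H\"older's inequality to
\[
\mathcal E(N)^{1/2}=\mathcal E(\tfrac34N)^{2/3}e^{-\langle N\rangle/16},\qquad\mathcal E(N)^4=\mathcal E(8N)^{1/2}e^{14\langle N\rangle}.
\]

(b) Constants may now depend on $B$. Let $K(v,x):=\E_{v,x}J_{v,t}^2\le C$ and $f_v:=u(v)\cdot\varphi'$. By the Markov property and Lemma \ref{lem:Q},
\[
\E\,\xi_{s,t}^2=2\iint_{s<v<v'<t}\E\big[\big(f_v\,Q_{v,v'}(f_{v'}K(v',\cdot))\big)(Z_v)\big]\dd v\dd v'
\le C\int_s^t|u|^2+2\int_s^t|u||A_1|\int_s^t|u||A_2|,
\]
where $A_1(v)=\E[w(v,Z_v)\varphi'(Z_v)]$ and $A_2(v)=\int_\Tb\varphi'K(v,\cdot)$. It suffices to show that $\int_s^t|A_i|^2\le C$ for $i=1,2$.

For $A_1$, regard $Z$ as real-valued and let $\Phi(v,x):=\E_{v,x}Z_T$. Then $\partial_x\Phi=w$ and $\|w(v,\cdot)-1\|_\infty\le C\omega(v)$. As $\Phi(v,x)-x$ is periodic, $|\Phi(v,x)-x-\Phi(v,0)|\le C\omega(v)$. The martingale $\Phi(v,Z_v)$ has volatility $\sigma w$. Hence $z(v):=\E e^{\mathrm i\Phi(v,Z_v)}$ satisfies $|z'+\frac{\sigma^2}2z|\le C\omega$, and Young's inequality gives $\int_s^t|z|^2\le C(1+B)$. It remains to note that $|A_1|\le|z|+C\omega$.

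For $A_2$, integration by parts gives $|A_2(v)|^2\le\int_\Tb|\partial_xK(v,\cdot)|^2$. The martingale $J_{s,v}^2K(v,Z_v)$ ends at $J_{s,t}^2$, so
\[
\sigma^2\int_s^t\E\big[J_{s,v}^4|\partial_xK(v,Z_v)|^2\big]\dd v\le\E J_{s,t}^4\le C.
\]
For $v\ge s+1$, the density bound and $\E J_{s,v-1}^4\ge(\E J_{s,v-1})^4\ge c$ show that the integrand is at least $c|A_2(v)|^2$. For $v<s+1$ we use $|A_2|\le C$.
\end{proof}

\section{Proofs}

\subsection{Proof of the upper bound on the gradient noise}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
\emph{Step 1: the decomposition.} Condition on $\tilde Z$, and put $f_t:=\varphi(\tilde Z_t)-\gamma(t)$ and $\zeta(s,x):=\int_s^Tf_t\cdot Q_{s,t}\varphi'(x)\dd t$. By Lemma \ref{lem:Q}, $|\partial_x\zeta|\le C$. The Feynman-Kac equation for $\zeta$ and It\^o's formula give
\[
\mathrm d\big(Y_s\zeta(s,Z_s)\big)=\big(\zeta(s,Z_s)\,u(s)-Y_sf_s\big)\cdot\varphi'(Z_s)\dd s+\sigma Y_s\partial_x\zeta(s,Z_s)\dd W_s.
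\]
The product vanishes at times $0$ and $T$. This gives the decomposition, with $\chi_s=\sigma\partial_x\zeta(s,Z_s)$ and
\[
D=\langle f,\Theta-u\rangle,\qquad\Theta(t):=\int_0^t\big(u(s)\cdot\varphi'(Z_s)\big)\,Q_{s,t}\varphi'(Z_s)\dd s.
\]
By Young's inequality $\|\Theta\|\le C\|u\|$, so $|D|\le C$. Since $\E\Theta=\partial_u\Psi(\gamma)$, the map $\Psi$ is $C$-Lipschitz for $\|\cdot\|$ on $\{\|\gamma\|_\infty\le R\}$. Mixing gives $|\Psi(\gamma_*)(t)-\gamma_*|\le Ce^{-ct}$. Therefore
\[
\|\Psi(\gamma)-\gamma\|\le C\|\gamma-\gamma_*\|+CT^{-1/2}.
\]
As $\Theta$ is independent of $\tilde Z$, mixing also gives $\E\langle\varphi(\tilde Z)-\Psi(\gamma),\Theta-u\rangle^2\le C/T$. These two bounds prove \eqref{eq:D}.

\emph{Step 2: blocks.} Let $B:=1\vee\sup\omega^2\le C$. Choose $0=t_0<\dots<t_N=T$ with $\Omega(t_{i-1},t_i)\in[B,2B]$, or take a single block if $\Omega(0,T)<B$. Every block has length at least $1$. Write $J_{ij}=J_{t_i,t_j}$, $\xi_i=\xi_{t_{i-1},t_i}$ and $\ell_j=t_{j+1}-t_j$.

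On $[t_j,t_{j+1}]$ we have $Y_t=\xi_{t_j,t}+J_{t_j,t}Y_{t_j}$. By Lemma \ref{lem:clock} and Jensen's inequality, applied conditionally on $\cF_{t_j}$ for the second term,
\begin{equation}\label{eq:blocks}
\E\Big[1\wedge\frac1{y^2}\int_0^TY_t^2\dd t\Big]\le C\Big(1\wedge\frac{T^2}{y^2}\Big)+C\,\mathcal S,\qquad\mathcal S:=\sum_{j=1}^{N-1}\E\Big[1\wedge\frac{\ell_jY_{t_j}^2}{y^2}\Big].
\end{equation}
The first term is at most $CT/y$. From now on all indices lie in $\{1,\dots,N-1\}$. Lemma \ref{lem:clock} and \eqref{eq:bayes}, applied after splitting off the last unit of time, give $c_2>0$ such that for $i\le j$
\begin{equation}\label{eq:two}
\E[J_{ij}^{1/2}\mid\cF_{t_i}]+\E[J_{ij}^{1/2}\mid\cF^{t_j}]\le Ce^{-c_2(j-i)},\qquad\E[\xi_i^2\mid\cF^{t_j}]\le C\int_{t_{i-1}}^{t_i}|u|^2.
\end{equation}

\emph{Step 3: exceedances.} We claim that for all $z>0$
\begin{equation}\label{eq:green}
\sum_{j:\,j\ge i}\Pb(J_{ij}>z)\le C/z,\qquad\sum_{i:\,i\le j}\Pb(J_{ij}>z)\le C/z.
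\end{equation}
For the first sum, let $\nu$ be the smallest $j$ with $J_{ij}>z$. Given $\cF_{t_\nu}$, Markov's inequality and \eqref{eq:two} bound the expected number of such $j$ by $C(J_{i\nu}/z)^{1/2}\le CJ_{i\nu}/z$. Since $w\ge c$, we have $\E[J_{i\nu};\nu\text{ exists}]\le C\,\E J_{t_i,T}\le C$. For the second sum, let $\nu$ be the largest $i$ with $J_{ij}>z$, and argue in the same way on $\{\nu=i\}\in\cF^{t_i}$. Here \eqref{eq:bayes} gives $\E[J_{0,t_i}\mid\cF^{t_i}]\ge c$, so $\E[J_{\nu j};\nu\text{ exists}]\le C\,\E J_{0,t_j}\le C$.

Let $\phi(x):=(1\wedge x)x^{1/8}$. Since $\int_0^\infty\phi'(z)z^{-1}\dd z<\infty$, \eqref{eq:green} implies
\begin{equation}\label{eq:phi}
\sum_{j:\,j\ge i}\E\phi(xJ_{ij})\le Cx,\qquad\sum_{i:\,i\le j}\E\phi(xJ_{ij})\le Cx,\qquad x>0.
\end{equation}

\emph{Step 4: summation.} Define
\[
L_i:=\sum_ke^{-c_2|i-k|}\Big(\ell_k+\int_{t_{k-1}}^{t_k}|u|^2\Big),\qquad\hat\xi_i:=\frac{|\xi_i|}{\sqrt{L_i}},\qquad x_{ij}:=\frac{\sqrt{L_iL_j}}yJ_{ij}.
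\]
Then $\sum_iL_i\le CT$ and $L_k\le e^{c_2|i-k|}L_i$. Since $Y_{t_j}=\sum_{i\le j}J_{ij}\xi_i$ and $\ell_j\le L_j$,
\[
1\wedge\frac{\ell_jY_{t_j}^2}{y^2}\le2\sum_{k\le i\le j}(1\wedge x_{ij}\hat\xi_i)(1\wedge x_{kj}\hat\xi_k)
\le2\sum_{k\le i\le j}\phi(x_{ij})\Big(\frac{L_k}{L_i}\Big)^{1/16}(1+\hat\xi_i)\,J_{ki}^{1/8}\,\hat\xi_k^{1/8},
\]
where the sums are over $k$ and $i$. The variable $x_{ij}$ is $\cF^{t_i}$-measurable. Condition on $\cF^{t_i}$ and apply H\"older's inequality, with exponents $2,4,4$, to the last three factors. By \eqref{eq:two}, each summand has mean at most $Ce^{-3c_2(i-k)/16}\,\E\phi(x_{ij})$. Finally $\sqrt{L_iL_j}\le L_i\vee L_j$, so \eqref{eq:phi} gives
\[
\mathcal S\le C\sum_{i\le j}\E\big[\phi(L_iJ_{ij}/y)+\phi(L_jJ_{ij}/y)\big]\le\frac Cy\sum_iL_i\le\frac{CT}y.
\]
Together with \eqref{eq:blocks}, this proves \eqref{eq:weak}.
\end{proof}

\subsection{Large values of the tangent process}

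The exponent $r^2$ enters through the following lemma. Its proof uses a size-biased change of measure, in the spirit of \cite{LPP}.

\begin{lemma}\label{lem:lower}
For $\theta\in(0,r^2)$ there are $\delta,c_3,y_0>0$, depending only on $\sigma,R,\theta$, such that if $T\ge y_0$ and $\|\gamma-\gamma_*\|+\|u-\e\|\le\delta$, then
\[
\Pb\Big(\sup_{t\le T}|Y_t|<y\Big)\le e^{-c_3T/y},\qquad y_0\le y\le e^{\theta T}.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\theta$. Let $\Delta:=|\gamma-\gamma_*|+|u-\e|$. We allow any starting point $Z_0$ and any initial value $|Y_0|\le T$, which adds $Y_0J_{0,t}$ to $Y_t$. Assuming only that $\|\gamma\|_\infty\le R$, $\int_0^T\Delta\le2\delta T$ and $T\ge y_0$, we shall prove
\begin{equation}\label{eq:hit}
\Pb(\sup|Y|\ge y)\ge cT/y,\qquad T\le y\le e^{\theta T}.
\end{equation}
We take $y_0$ so large that this range is nonempty. This gives the lemma for $y\ge T$. For $y_0\le y<T$, cut $[0,T]$ into $l=\lfloor T/y\rfloor$ equal pieces. On at least half of them the mean of $\Delta$ is at most $2\delta$. On each of those, given the past, $|Y|$ reaches $T/l\ge y$ with probability at least $c$, either trivially or by \eqref{eq:hit}. This gives the bound $(1-c)^{l/2}$, and the lemma follows.

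\emph{Step 1: good times.} Let $\Pb^s$ have density $J_{s,T}/w(s,Z_s)$ with respect to $\Pb$. It agrees with $\Pb$ on $\cF_s$, and after time $s$ its density process is comparable to $J_{s,t}$. Fix $\theta<\theta'<r^2$ and $\kappa\in(0,1/4)$ with $(1-3\kappa)\theta'>\theta$. By Lemma \ref{lem:lyap}, there is $q\in(0,1)$ such that both $\Lambda_r(q)$ and $\Lambda_r(1-q)$ are less than $-q\theta'$.

Call $s$ \emph{good} if $|\int_s^t\Delta|\le\delta'|t-s|$ for all $t\in[0,T]$. For sufficiently small $\delta'\le1/2$ and good $s$, Lemma \ref{lem:lyap} gives
\begin{equation}\label{eq:decay}
\E J_{t,s}^q\le Ce^{-q\theta'(s-t)}\quad(t\le s),\qquad\E^s[J_{s,t}^{-q}\mid\cF_s]\le Ce^{-q\theta'(t-s)}\quad(t\ge s),
\end{equation}
with $C$ independent of $\delta'$. Let $L\ge3$ be a constant, chosen below, and require also $\delta'\le1/L$. Let $S$ be the set of $s\in[2\kappa T,3\kappa T]$ such that $s$ and $s-L$ are good, where $\kappa T\ge L$. By the Hardy-Littlewood maximal inequality, the times that are not good have measure at most $C\delta T/\delta'$. Hence $|S|\ge\kappa T/2$ once $\delta$ is small compared with $\delta'$.

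\emph{Step 2: an excursion without cancellation.} Fix $s\in S$ and let
\[
\bar Y_t:=|Y_0|J_{0,t}+\int_0^tJ_{v,t}|u(v)|\dd v\ge|Y_t|.
\]
The integral of $|u|$ over the $k$-th unit interval on either side of a good time is at most $k+1$. Summing \eqref{eq:decay} over these intervals, and using the subadditivity of $x^q$, bounds the $q$-th moments of the two variables below. So there is $B\ge1$, independent of $L$ and $\delta'$, such that for large $T$ the events
\[
E_1:=\{\bar Y_{s-L}\le B\},\qquad E_3:=\Big\{\int_s^TJ_{s,v}^{-1}|u(v)|\dd v\le B\Big\}
\]
satisfy $\Pb(E_1)\ge3/4$ and $\Pb^s(E_3\mid\cF_s)\ge3/4$. Let $E_2$ be the event that $Z$ stays within $1/L$ of $-\pi/2$ on $[s-L+1,s]$. By \eqref{eq:tube}, $\Pb(E_2\mid\cF_{s-L})\ge c_L$.

We have $|\partial_xb+r\cos x|\le\Delta$, $|u\cdot\varphi'(x)+\sin x|\le\Delta$ and $\int_{s-L}^s\Delta\le1$. On $E_2$ it follows that $e^{-3}\le J_{v,t}\le e^3$ for $s-L\le v\le t\le s$. On $E_1\cap E_2$ we therefore have
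\[
Y_s\ge\tfrac12e^{-3}(L-1)-e^3(B+2),\qquad\sup_{s-L\le t\le s}\bar Y_t\le B':=e^3(B+L+1).
\]
Choose $L$ so that the first bound is at least $B+1$. Then, on $E_1\cap E_2\cap E_3$,
\begin{equation}\label{eq:compare}
J_{s,t}\le Y_t\le\bar Y_t\le(B+B')J_{s,t},\qquad t\ge s.
\end{equation}

\emph{Step 3: size-biasing.} Let $\nu$ be the first time at which $\bar Y$ reaches $Ay$, where $A>B+B'$. The process $w(t,Z_t)\bar Y_t$ is a nonnegative submartingale with mean at most $CT$. We can thus fix $A$ so that $\Pb(\nu\le T)\le1/4$. By \eqref{eq:decay} and the choice of $\kappa$, the event $E_4:=\{J_{s,T}\ge Ay\}$ has $\Pb^s(E_4\mid\cF_s)\ge3/4$ for large $T$.

The event $\{\nu>s-L\}\cap E_1\cap\dots\cap E_4$ has $\Pb^s$-probability at least $c_L/4$. On it, Step 2 and \eqref{eq:compare} give $s<\nu\le T$ and $Y_\nu\ge y$. Put $\mathcal A:=\{\nu\le T,\ Y_\nu\ge y\}\in\cF_\nu$. Since $|u|\ge1/2$ on $S$,
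\[
Ay\,\Pb(\mathcal A)=\E[\bar Y_\nu;\mathcal A]\ge\int_0^T|u(s)|\,\E[J_{s,\nu};\mathcal A,\ \nu>s]\dd s\ge c\int_S\Pb^s(\mathcal A,\ \nu>s)\dd s\ge cT.
\]
This proves \eqref{eq:hit}.
\end{proof}

\subsection{Proof of the anti-concentration bounds}

The independent copy $\tilde Z$ turns large values of $Y$ into fluctuations of $\bar V$. Write $\mathsf Q(X,\lambda):=\sup_x\Pb(x\le X\le x+\lambda)$. The Kolmogorov-Rogozin inequality \cite{Rogozin} states that, for independent $X_j$ and $0<\lambda_j\le\lambda$, and with an absolute constant $C$,
\begin{equation}\label{eq:KR}
\mathsf Q\Big(\sum_jX_j,\lambda\Big)\le C\lambda\Big(\sum_j\lambda_j^2\big(1-\mathsf Q(X_j,\lambda_j)\big)\Big)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:spread}
Let $\|u\|\le R$. For a batch of size $M$, put $Y^*:=\max_i\sup_t|Y^i_t|$ and $\mathcal Y^2:=\sum_i\int_0^T(Y_t^i)^2\dd t$. There are constants $A_0=A_0(\sigma,R)$ and $A_\beta=A_\beta(\sigma,R)$, $\beta>0$, such that for $y\ge\sqrt{MT}$ and every interval $I$ with $|I|\le y/(MT)$,
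\[
\Pb(\bar V\notin I)\ge c\,\Pb(Y^*\ge A_0y),\qquad\Pb(\bar V\in I,\ Y^*\vee\mathcal Y\ge A_\beta y)\le\beta.
\]
\end{lemma}

\begin{proof}
A \emph{cell} is a pair of integers $(i,k)$ with $1\le i\le M$ and $0\le k\le T-1$. Let $\mathcal G$ be generated by the paths $Z^i$, the values of the $\tilde Z^i$ at integer times, and the paths $\tilde Z^i$ on $[\lfloor T\rfloor,T]$. Given $\mathcal G$, the variable $MT\bar V$ is a constant plus the sum of the independent variables
\[
X_{ik}:=\int_k^{k+1}\big(\sin(\tilde Z_t^i-Z_t^i)\,Y_t^i-\varphi(\tilde Z_t^i)\cdot u(t)\big)\dd t.
\]
Call a cell \emph{active} if $|Y_k^i|>B\int_k^{k+1}|u|$, where $B\ge2e^{2R}$. Call it \emph{calm} if $Z^i$ stays within $1/10$ of $Z_k^i$ on $[k,k+1]$. Reveal the paths $Z^i$ in the lexicographic order of the cells. Then $Y_k^i$ is known before the cell $(i,k)$ is revealed, and the cell is calm with conditional probability at least $c$.

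On an active cell, $1/K\le Y_t^i/Y_k^i\le K$ with $K=2e^R$. Suppose that the cell is also calm, and that $\tilde Z^i$ stays within $\kappa\le1/10$ of $Z_k^i\pm\pi/2$ on $[k+\kappa,k+1-\kappa]$. Then
\[
\pm\frac{X_{ik}}{Y_k^i}\ge\frac{1-2\kappa}{2K}-2\kappa K-\frac1B\ge\frac1{4K},
\]
once $\kappa$ is fixed small and $B$ large. By \eqref{eq:tube}, conditionally on $\mathcal G$,
\begin{equation}\label{eq:cell}
\mathsf Q\big(X_{ik},|Y_k^i|/(4K)\big)\le1-c\qquad\text{on every active calm cell.}
\end{equation}
Since $\int_s^t|u|\le R\sqrt{T(t-s)}$ and $y\ge\sqrt T$, we also have
\begin{equation}\label{eq:gron}
|Y_t^i|\le e^{R(t-s)}\Big(|Y_s^i|+\int_s^t|u|\Big)\le e^{R(t-s)}\big(|Y_s^i|+Ry\sqrt{t-s}\big),\qquad s\le t.
\end{equation}

If $Y^*\ge A_0y$ with $A_0$ large, then by \eqref{eq:gron} some cell has $|Y_k^i|>(4K+BR)y$. The first such cell is active, and it is calm with conditional probability at least $c$. Now \eqref{eq:cell} gives the first assertion.

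For the second, give an active cell the weight $1\wedge(Y_k^i/(4Ky))^2$ and every other cell the weight $0$. Let $\Pi$ be the total weight and $\Pi'$ the weight of the calm cells. By \eqref{eq:KR} with $\lambda=y$ and by \eqref{eq:cell}, $\Pb(\bar V\in I\mid\mathcal G)\le C/\sqrt{\Pi'}$. Stop revealing cells when their weight first reaches $N\ge1$. The weight of the calm cells up to then, minus its compensator, has variance at most $N+1$. Chebyshev's inequality gives $\Pb(\Pi\ge N,\ \Pi'<cN/2)\le C/N$. Hence $\Pb(\bar V\in I,\ \Pi\ge N)\le C/\sqrt N$, and we choose $N$ to make this at most $\beta$.

It remains to show that $\Pi<N$ implies $Y^*\vee\mathcal Y\le C_Ny$. Over the inactive cells, $\sum(Y_k^i)^2\le B^2R^2MT\le Cy^2$. Thus $\sum1\wedge(Y_k^i/(4Ky))^2\le N+C$, where the sum is over all cells. In particular at most $N+C$ cells have $|Y_k^i|\ge4Ky$. As $Y_0^i=0$, \eqref{eq:gron} gives $Y^*\le C_Ny$. Then $\sum(Y_k^i)^2\le C_Ny^2$, and the first inequality in \eqref{eq:gron} gives $\mathcal Y^2\le C\sum(Y_k^i)^2+CMT\le C_Ny^2$.
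\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:anti}]
Take $\delta$ and $c_3$ from Lemma \ref{lem:lower}, applied with an exponent $\theta'\in(\theta,r^2)$. Put $\ell=|I|$ in case (a), $\ell=\iota\le1$ in cases (b) and (c), and $y=MT\ell$. For large $T$ we have $y\ge\sqrt{MT}$, so Lemma \ref{lem:spread} applies. In cases (a) and (b), for fixed $A$ and large $T$, we also have $y_0\le Ay\le e^{\theta'T}$. By independence,
\[
\Pb(Y^*<Ay)\le e^{-c_3MT/(Ay)}=e^{-c_3/(A\ell)}.
\]
With $A=A_0$ this gives $\Pb(\bar V\notin I)\ge c(1-e^{-c_3/(A_0|I|)})\ge c_0/|I|$, which is (a). With $A=A_{\beta/2}$ it gives $\Pb(\bar V\in I)\le\beta/2+e^{-c_3/(A\iota)}$, which proves (b) for small $\iota$.

For (c), keep $A=A_{\beta/2}$ and write $\bar V=\bar D+\cM$ according to Proposition \ref{prop:upper}. Here $\cM$ is the terminal value of a continuous martingale with bracket at most $C\mathcal Y^2/(MT)^2$. If $\bar V\in I$, then $|\bar D|\ge C_1\|\gamma-\gamma_*\|+\alpha/2$ or $|\cM|\ge\alpha/2$. On $\{\mathcal Y<Ay\}$ the bracket is at most $CA^2\iota^2$. By Lemma \ref{lem:spread}, \eqref{eq:D} and a stopping argument,
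\[
\Pb(\bar V\in I)\le\frac\beta2+\frac C{\alpha\sqrt T}+\frac{CA^2\iota^2}{\alpha^2}.
\]
This is at most $\beta$ for small $\iota$ and large $T$.
\end{proof}

\end{document}
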